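\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The stability limit of stochastic Runge--Kutta methods]{The exact stability limit of Runge--Kutta methods for stochastic optimization}
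\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Explicit Runge--Kutta methods with $s$ stages allow steps of length $2s^2/L$ on quadratic problems of curvature at most $L$. We determine what remains of this when each step is applied to a randomly drawn convex function with $L$-Lipschitz gradient. For every $s$ the limit is exactly $\beta_s/L$, where $\beta_0=0$ and $\beta_s=\beta_{s-1}+1+\sqrt{1+2\beta_{s-1}}$. Asymptotically this is one quarter of the linear limit. Above it, every explicit method diverges in mean square on some strongly convex finite sum in Hilbert space. Below it, we give a method that converges with an error bound of the same form as that of stochastic gradient descent. For strongly convex batches we also compare with arbitrary first-order algorithms. When the batches share a minimizer, we find the exact minimax error for $K$ batches with $s$ gradients each, and a Runge--Kutta method attains it. With noise, a method whose number of stages decreases to one has the optimal gradient complexity up to constant factors.
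\end{abstract}

\maketitle

\section{Introduction}

This article concerns the problem
\begin{equation*}
  \min_w F(w), \qquad F(w)=\E[f(\xi,w)],
\end{equation*}
where $\xi$ is a random batch of data and each $f(\xi,\cdot)$ is convex with an $L$-Lipschitz gradient. Stochastic gradient descent (SGD) draws a batch $\xi_k$ and takes one explicit Euler step for the flow $\dot w=-\nabla f(\xi_k,w)$. Its step size $\alpha$ is restricted by $\alpha L\le 2$, which is severe if the problem is stiff. Implicit steps remove the restriction~\cite{AsiDuchi,Bianchi}, but each of them requires the solution of a nonlinear equation.

Stabilized explicit methods lie between these two choices. With $s$ gradient evaluations per step, the Runge--Kutta--Chebyshev method is stable on linear problems for $\alpha L\le 2s^2$, and no explicit method does better~\cite[Chapter V]{HV}. It was applied to deterministic optimization in~\cite{EVVZ}. Stillfjord and Williamson~\cite{SW} introduced stochastic Runge--Kutta optimization methods, in which all stages of a step use the same batch, and singled out the Chebyshev version SRKCD. They proved convergence in expectation, but only for $\alpha L$ below a constant that does not grow with $s$. They considered a convergence proof for SRKCD with a sharp stability condition to be unlikely, and they saw in an experiment that the factor $s^2$ is not fully realized on a nonlinear problem. They also asked whether the extra stages pay off, and suggested that a hybrid method with a decreasing number of stages might be the best choice.

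Existing nonlinear theory does not identify the limit. The classical algebraic condition for contractivity cannot hold beyond $\alpha L=2s$~\cite{DJ,SSZ}. Recent energy estimates for stabilized methods use a splitting of the equation~\cite{TAB}. In machine learning, repeated use of a batch has been studied through inexact proximal steps~\cite{WWS} and as data echoing~\cite{AAKTZ}, where a gain of order $s^2$ is proved for quadratic losses. Minimax rates with sample reuse are known up to logarithmic factors for distributed convex problems~\cite{NDDG}. These results are about rates rather than the longest possible step.

Our main contribution is the exact stability limit for the whole class of explicit stochastic Runge--Kutta methods. Define
\begin{equation}\label{eq:beta}
  \theta_0=0,\qquad \theta_j=1+\sqrt{1+\theta_{j-1}^2},\qquad \beta_j=\tfrac12\theta_j^2=\theta_1+\dots+\theta_j .
\end{equation}
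Thus $\beta_1=2$, $\beta_2=3+\sqrt5$ and $\beta_s\sim s^2/2$. If $\alpha L>\beta_s$, then every $s$-stage method diverges in mean square on some strongly convex finite sum (Theorem~\ref{thm:divergence}). If $\alpha L<\beta_s$, then an explicitly given method converges under the variance assumption of~\cite{SW}, with a bound in which $L$ does not appear (Theorem~\ref{thm:convergence}). So the quadratic growth in $s$ survives nonlinearity and sampling, and asymptotically a factor $4$ is lost. A method other than SRKCD is needed: without damping, SRKCD can diverge at $\alpha L=3.31$ for all large $s$.

We then turn to efficiency, for strongly convex batches, and allow arbitrary algorithms as competitors. If the batches share a minimizer, the minimax error for $K$ batches and $s$ gradients per batch is the $K$th power of the deterministic minimax factor (Theorem~\ref{thm:exact}). Hence momentum, variance reduction and several passes over the data cannot improve on a Runge--Kutta method. With noise, we determine the minimax gradient complexity up to constants and show that a hybrid method of the kind suggested in~\cite{SW} attains it (Theorem~\ref{thm:hybrid}).

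Several tools come from deterministic optimization. The numbers $\theta_j/2$ form Nesterov's sequence. Our method is a damped and relaxed form of the optimized gradient method~\cite{KF}, see also~\cite{Guler}, and we analyze it by an estimate sequence~\cite{Nesterov}. It is known that the undamped iteration does not increase the distance to a minimizer~\cite{TD}. The functions of Lemma~\ref{lemma:chain} are variants of the worst-case functions in~\cite{Drori,DT}. Each of these is hard from one starting point only, while independent batches cannot be adapted to the current iterate. We overcome this in two ways. For the divergence theorem, auxiliary batches carry the iterate to the next hard starting point. They turn it by many small projections, a device familiar from~\cite{Hundal,KP}. For the minimax theorem, we take a tensor product of hard functions.

Section~\ref{sec:general} states the assumptions and proves divergence above the limit. Section~\ref{sec:method} constructs the method and proves convergence below the limit. Section~\ref{sec:efficiency} treats efficiency, and Section~\ref{sec:conclusions} contains conclusions. Two auxiliary proofs are placed in Appendix~\ref{sec:auxiliary}.

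\section{General Runge--Kutta stability analysis}\label{sec:general}

We work in a real separable Hilbert space $\cH$, for example $\R^d$. The batches $\xi_1,\xi_2,\dots$ are independent copies of $\xi$, and the initial value $w_1$ is deterministic. We call the problem a finite sum if $\xi$ is uniformly distributed on a finite set.

\begin{assumption}\label{ass:smooth}
Every $f(\xi,\cdot)$ is convex and has an $L$-Lipschitz gradient. The function $F$ is finite and $\E[\nabla f(\xi,w)]=\nabla F(w)$.
\end{assumption}

\begin{assumption}\label{ass:convex}
$F$ is strongly convex with constant $c>0$.
\end{assumption}

\begin{assumption}\label{ass:moment}
There are $M\ge0$ and $M_G\ge1$ such that
\begin{equation*}
\E\norm{\nabla f(\xi,w)}^2\le M+M_G\norm{\nabla F(w)}^2\quad\text{for all } w\in\cH.
\end{equation*}
\end{assumption}

These are the assumptions of~\cite{SW} for unbiased gradients, with convexity of the batches added. We write $w_*$ for the minimizer of $F$, $\kappa=L/c$ and $\cE_k=\E\norm{w_k-w_*}^2$. Of the method we only require consistency, so its coefficients may have any size and sign.

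\begin{assumption}\label{ass:RK}
The method has the form
\begin{align*}
 w_{k,i}&=w_k-\alpha_k\sum_{j<i}a_{i,j}\nabla f(\xi_k,w_{k,j}),\qquad i=1,\dots,s,\\
 w_{k+1}&=w_k-\alpha_k\sum_{i=1}^s b_i\nabla f(\xi_k,w_{k,i}),
\end{align*}
with real coefficients such that $\sum_{i=1}^s b_i=1$.
\end{assumption}

\subsection{Preliminary results}

All our counterexamples are built from convex functions whose gradients reveal one coordinate at a time. Let $m\ge0$ and $\ell>0$, and let
\begin{equation*}
\mu_1,\dots,\mu_{m+1}\ge0,\qquad \nu_1,\dots,\nu_m>0,\qquad d_j>\mu_j\nu_j/\ell\quad(1\le j\le m).
\end{equation*}
For $p\in[0,1]^m$ define $g(p)\in\R^{m+1}$ by $g_j(p)=\mu_jp_{j-1}-\nu_jp_j$, where $p_0=1$ and $\nu_{m+1}=p_{m+1}=0$. For $w\in\R^{m+1}$ put
\begin{equation}\label{eq:chain}
 \psi(w)=\max_{p\in[0,1]^m}\Psi(p,w),\quad
 \Psi(p,w)=-\inner{g(p)}{w}-\frac{\norm{g(p)}^2}{2\ell}-\sum_{j=1}^m d_jp_j .
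\end{equation}
In statements about such functions, subscripts denote coordinates, and $\one=(1,\dots,1)$.

\begin{lemma}\label{lemma:chain}
The maximizer $p(w)$ in~\eqref{eq:chain} is unique, and the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\psi$ is convex, and $\nabla\psi(w)=-g(p(w))$ is bounded and $\ell$-Lipschitz.
\item There is $\delta>0$ with the following property. If $i\ge1$ and $|w_j|\le\delta$ for all $j\ge i$, then $p_j(w)=0$ for all $j\ge i$. In this case $\nabla\psi(w)$ vanishes in the coordinates $j>i$, and $\psi(w)$ does not change when these coordinates of $w$ are set to zero.
\item If $\nu_j\big(w_j+g_j(\one)/\ell\big)-\mu_{j+1}\big(w_{j+1}+g_{j+1}(\one)/\ell\big)=d_j$ for $1\le j\le m$, then $\nabla\psi(w)=-g(\one)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The affine map $g$ is injective because $\nu_j>0$. Thus $\Psi(\cdot,w)$ is strictly concave, and $w\mapsto\psi(-w)$ is the conjugate of a $1/\ell$-strongly convex function with compact domain. This gives uniqueness and (i). The condition in (iii) says that $p=\one$ is a stationary point of $\Psi(\cdot,w)$, and hence its maximizer.

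In (ii) we may assume $i\le m$. Let $p=p(w)$, and let $p'$ be obtained from $p$ by setting $p_j=0$ for $j\ge i$. Then $g(p')$ agrees with $g(p)$ in the coordinates $j<i$ and vanishes for $j>i$. Therefore
\begin{equation*}
 \norm{g(p)}^2-\norm{g(p')}^2\ge(\mu_ip_{i-1}-\nu_ip_i)^2-(\mu_ip_{i-1})^2\ge-2\mu_i\nu_ip_i,
\end{equation*}
and it follows that
\begin{equation*}
 \Psi(p',w)-\Psi(p,w)\ge\sum_{j=i}^m\Big(d_j-\frac{\mu_j\nu_j}{\ell}-\delta(\nu_j+\mu_{j+1})\Big)p_j .
\end{equation*}
For small $\delta$ this is nonnegative, so $p=p'$. The last two assertions follow because $\Psi(p',w)$ does not involve $w_j$ for $j>i$.
\end{proof}

\subsection{Expansion in a single step}

Above the limit there is one function on which every method moves away from a minimizer.

\begin{lemma}\label{lemma:expansion}
Let $\alpha L>\beta_s$. There are a convex function $\varphi$ on $\R^s$ with $L$-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$, unit vectors $e,u$ with $\inner{e}{u}<0$, and numbers $\Gamma>1$ and $\delta\in(0,1)$ with the following property. If $|t-1|\le\delta$, then one step of size $\alpha$ of any method satisfying Assumption~\ref{ass:RK}, applied to $\varphi$, maps $te$ to a point $w_+$ with
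\begin{equation*}
 \inner{w_+}{u}=\Gamma+(t-1)\inner{e}{u}.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\ell>1$ such that $\alpha'=\alpha L/\ell>\beta_s$. Since $\theta_j\ge2$ for $j\ge1$, we can define positive numbers by $\nu_s=1$ and $(\theta_j-1)\nu_j^2=\theta_{j+1}\nu_{j+1}^2$. Use~\eqref{eq:chain} with $m=s$, with $\mu_j=\nu_j$ and $d_j=\nu_j^2$ for $j\le s$, and with $\mu_{s+1}=0$. Then $g_{s+1}=0$, so $\psi$ is a function on $\R^s$. Define $v,y,z\in\R^s$ by
\begin{equation*}
 v_j=\frac1{\nu_j}\sum_{i=j}^s\nu_i^2,\qquad y_j=\frac1{\nu_j},\qquad z_j=\theta_j\nu_j .
\end{equation*}
As $g(\one)=0$, Lemma~\ref{lemma:chain}~(iii) gives $\nabla\psi(v)=0$.

By the recursion for $\nu_j$, the quantity $\theta_j\nu_j^2-\sum_{i\ge j}\nu_i^2$ does not depend on $j$. Hence $z-v=(\theta_s-1)y$. By~\eqref{eq:beta} we have $2\inner{z}{v}=2\sum_i\beta_i\nu_i^2=\norm{z}^2$, that is, $\norm{z-v}=\norm{v}$. Since $\inner{z}{y}=\beta_s$, we obtain
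\begin{equation}\label{eq:identity}
 \beta_s-\inner{v}{y}=\inner{z-v}{y}=\norm{v}\norm{y}.
\end{equation}

Now apply one step of size $\alpha'$ to $\psi$, from a point $x$ close to $0$. By induction and Lemma~\ref{lemma:chain}~(ii), stage $i$ agrees with $x$ in the coordinates $j\ge i$. Thus $p_s=0$ at every stage, and there
\begin{equation*}
 -\inner{\nabla\psi}{y}=\sum_{j=1}^s(p_{j-1}-p_j)=1.
\end{equation*}
Since $\sum_i b_i=1$, the result $x_+$ satisfies $\inner{x_+-x}{y}=\alpha'$.

Finally, substitute $x=v+\norm{v}w$ and set
\begin{equation*}
 \varphi(w)=\frac{L}{\ell\norm{v}^2}\big(\psi(x)-\psi(v)\big),\qquad e=-\frac{v}{\norm v},\qquad u=\frac{y}{\norm y}.
\end{equation*}
A step of size $\alpha$ for $\varphi$ from $te$ corresponds to a step of size $\alpha'$ for $\psi$ from $(1-t)v$. The claim follows with $\Gamma=(\alpha'-\inner vy)/(\norm v\norm y)$, which exceeds $1$ by~\eqref{eq:identity}.
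\end{proof}

\subsection{Divergence proof}

\begin{theorem}\label{thm:divergence}
Let a method satisfying Assumption~\ref{ass:RK} be run with a constant step size $\alpha>\beta_s/L$, and let $r>0$. Then there are a finite sum on $\cH=\ell^2$ satisfying Assumptions~\ref{ass:smooth}--\ref{ass:moment} with $M=0$, and an initial value, such that
\begin{equation*}
 \limsup_{k\to\infty}\frac1k\log\E\norm{w_k-w_*}^r>0 .
\end{equation*}
For $r=2$, both $\cE_k$ and $\E[F(w_k)-F(w_*)]$ are therefore unbounded.
\end{theorem}

\begin{remark}
All stages and gradients that can occur in the first $k$ steps lie in a finite-dimensional subspace. By restriction we obtain problems on spaces $\R^d$, all with the same $L$, $c$, $M$, $M_G$ and $\cE_1$, on which $\sup_k\cE_k$ is arbitrarily large. Thus no bound on $\sup_k\cE_k$ that is independent of the dimension can hold above the limit.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:divergence}]
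We place copies of $\varphi$ at increasing scales in orthogonal subspaces. Frequent auxiliary batches turn the output direction of each copy into the input direction of the next one. They do so by way of a third direction, so that the different copies do not disturb each other.

\emph{The problem.} Take $\varphi,e,u,\Gamma,\delta$ from Lemma~\ref{lemma:expansion}. Choose $m$ so large that $\omega=\pi/(2m)$ satisfies $\Gamma_0:=\Gamma\cos^{2m}\omega>1$, and let $R_i=\Gamma_0^{i-1}$. Let $\cH$ be the orthogonal sum of the blocks $\cX_i\oplus\R u_i'$, $i\ge1$. Here $u_i'$ is a unit vector, and $\cX_i$ is a copy of $\R^s$ containing copies $e_i,u_i$ of $e,u$. Write $w^{(i)}$ for the component of $w$ in $\cX_i$, and
\begin{equation*}
 \Pi_iw=\big(\inner{w}{u_i},\inner{w}{u_i'},\inner{w}{e_{i+1}}\big)\in\R^3 .
\end{equation*}
Let $q_0=(1,0,0)$ and, for $1\le j\le m$,
\begin{align*}
 q_j&=(\cos j\omega,\sin j\omega,0), & n_j&=(\sin j\omega,-\cos j\omega,0),\\
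 q_{m+j}&=(0,\cos j\omega,\sin j\omega), & n_{m+j}&=(0,\sin j\omega,-\cos j\omega).
\end{align*}
If $P_j$ denotes the projection onto the half-space $\{x\in\R^3:\inner{x}{n_j}\le0\}$, then
\begin{equation}\label{eq:turn}
 P_jq_{j-1}=(\cos\omega)q_j\qquad\text{and}\qquad\inner{q_j}{n_l}\le0\quad\text{for }1\le l\le j\le 2m .
\end{equation}
With $\eta\in(0,L]$ to be chosen, define
\begin{gather*}
 f_0(w)=\frac L2\norm w^2,\qquad f_1(w)=\sum_{i\ge1}R_i^2\,\varphi\big(w^{(i)}/R_i\big),\\
 h_j(w)=\frac\eta2\sum_{i\ge1}\max\{0,\inner{\Pi_iw}{n_j}\}^2,\qquad 1\le j\le 2m.
\end{gather*}
For fixed $j$ the vectors $\Pi_i^*n_j$, $i\ge1$, are orthonormal. So all these functions are convex, have $L$-Lipschitz gradients and are minimal at $w_*=0$. For a large integer $\Lambda$, our finite sum contains $f_0$ once, $f_1$ with multiplicity $\Lambda$, and $h_j$ with multiplicity $\Lambda^{2m+2-j}$. It is strongly convex because of $f_0$. Assumption~\ref{ass:moment} holds with $M=0$ and $M_G=\kappa^2$, since $\norm{\nabla f(\xi,w)}\le L\norm w\le\kappa\norm{\nabla F(w)}$. We start at $w_1=e_1$.

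\emph{The auxiliary steps.} Apply the method to the scalar function $\frac\eta2\max\{0,x\}^2$. A point $x\le0$ is fixed. If $x>0$ and $\eta$ is small, all stages are positive multiples of $x$, and the result is $(1-\vartheta)x$ with $\vartheta=\alpha\eta+O(\eta^2)$. We fix such an $\eta$ with $0<\vartheta<1$. A step with $h_j$ is then the map
\begin{equation}\label{eq:auxstep}
 w\mapsto w-\vartheta\sum_{i\ge1}\max\{0,\inner{\Pi_iw}{n_j}\}\,\Pi_i^*n_j .
\end{equation}
The $i$th summand acts on $\Pi_iw$ as the nonexpansive map $S_j=(1-\vartheta)I+\vartheta P_j$. Choose an integer $J\ge1$ such that
\begin{equation}\label{eq:J}
 \frac\delta\Gamma+2m(1-\vartheta)^J\,\frac{\Gamma+1}{\Gamma_0}\le\delta .
\end{equation}

\emph{Rounds.} Cut the sequence of batches after each draw of $f_1$. The resulting rounds are independent and identically distributed. Call a round good if
\begin{itemize}
\item it has at most $T$ draws and does not contain $f_0$, and
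\item for each $j$, it contains at least $J$ draws of $h_j$ before the first draw of any of $h_{j+1},\dots,h_{2m},f_1$.
\end{itemize}
By choosing first $\Lambda$ and then $T$ large, we make the probability $p_{\rm good}$ of a good round as close to $1$ as we like. We arrange that $p_{\rm good}\Gamma_0^r>1$.

We claim that if the first $i$ rounds are good, then just before the last step of round $i$,
\begin{equation}\label{eq:front}
\begin{gathered}
 w^{(i)}=tR_ie_i\quad\text{with }|t-1|\le\delta,\\
 \text{and $w$ has no component along $u_i'$ or in any later block.}
\end{gathered}
\end{equation}
For $i=1$ this holds because $\Pi_1e_1=(\inner eu,0,0)$ and every $n_j$ has a nonnegative first entry. Hence~\eqref{eq:auxstep} leaves $e_1$ fixed.

Assume~\eqref{eq:front}, and let round $i+1$ be good. The step with $f_1$ acts on each $\cX_l$ separately. By Lemma~\ref{lemma:expansion}, it leads to
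\begin{equation}\label{eq:A}
 \Pi_iw=Aq_0,\qquad\Big|\frac{A}{\Gamma R_i}-1\Big|\le\frac\delta\Gamma ,
\end{equation}
and the later blocks remain zero. Consider the steps~\eqref{eq:auxstep} that follow. The $i$th summand can only add nonnegative multiples of $e_{i+1}$ to the later blocks. As in the case $i=1$, the summands with index greater than $i$ therefore vanish throughout. Among the summands with index less than $i$, only number $i-1$ affects $\Pi_iw$, and only for $j>m$. It adds a nonnegative multiple of $e_i$ to $w^{(i)}$. Since $\inner eu<0$, we conclude that a step with $h_j$ acts on $\Pi_iw$ as $S_j$, followed for $j>m$ by a translation in the direction $-q_0$.

Divide these steps into periods $1,\dots,2m$, where period $j$ begins with the first draw of $h_j$. In period $j$ only $h_1,\dots,h_j$ are drawn, and $h_j$ is drawn at least $J$ times. Regard the translations that actually occur as fixed. Then each period acts on $\Pi_iw$ as a nonexpansive map of $\R^3$.

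Let $x_j=A(\cos\omega)^jq_j$, and put $Q_j=\{x_j\}$ for $j<m$ and $Q_j=x_j-[0,\infty)q_0$ for $j\ge m$. By~\eqref{eq:turn}, the maps $S_l$ with $l<j$ fix the segment $[x_{j-1},x_j]$ pointwise, and $S_j$ contracts it towards $x_j$ by the factor $1-\vartheta$. For $j>m$ the same is true for every translate of the segment in the direction $-q_0$. So period $j$ maps each point of $Q_{j-1}$ to within distance $(1-\vartheta)^JA$ of $Q_j$. By nonexpansiveness, $\Pi_iw$ ends within $2m(1-\vartheta)^JA$ of $Q_{2m}$. The third coordinate on $Q_{2m}$ is
\begin{equation*}
 A\cos^{2m}\omega=\frac{A}{\Gamma R_i}R_{i+1}.
\end{equation*}
Together with~\eqref{eq:J} and~\eqref{eq:A}, this proves~\eqref{eq:front} for $i+1$.

\emph{Moments.} The first $i$ rounds are good with probability $p_{\rm good}^i$, and then~\eqref{eq:front} occurs at some time $k\le iT$. Therefore
\begin{equation*}
 \sum_{k=1}^{iT}\E\norm{w_k}^r\ge p_{\rm good}^{\,i}(1-\delta)^r\,\Gamma_0^{r(i-1)} .
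\end{equation*}
Each term on the left is finite and the right-hand side grows exponentially in $i$, which proves the theorem.
\end{proof}

\section{A method that reaches the limit}\label{sec:method}

Fix a damping parameter $\epsilon\in(0,1]$. For a step of size $\alpha$ with $s$ stages, let
\begin{equation*}
 \rho=\frac{(1+\epsilon)^2\alpha}{\beta_s},\qquad\gamma=\frac{\epsilon}{\rho\beta_s},\qquad h=\frac{\rho}{1+\rho\gamma}.
\end{equation*}
Starting from $y_0=z_0=0$, compute for $j=1,\dots,s$
\begin{equation}\label{eq:method}
\begin{aligned}
 x_j&=\frac{\beta_{j-1}y_{j-1}+\theta_jz_{j-1}}{(1+\rho\gamma)\beta_j}, &\qquad g_j&=\nabla f(\xi_k,w_k+x_j),\\
 y_j&=x_j-hg_j, & z_j&=-\frac{\rho}{1+\rho\gamma\beta_j}\sum_{i=1}^j\theta_ig_i,
\end{aligned}
\end{equation}
and set
\begin{equation}\label{eq:update}
 w_{k+1}=w_k+\frac{z_s}{1+\epsilon}=w_k-\alpha\sum_{i=1}^s\frac{\theta_i}{\beta_s}g_i .
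\end{equation}
The product $\rho\gamma$ does not depend on $\alpha$, while $\rho$ and $h$ are proportional to $\alpha$. Hence this is a Runge--Kutta method satisfying Assumption~\ref{ass:RK}, with positive weights and with coefficients that depend only on $s$ and $\epsilon$. Its storage does not grow with $s$, and for $s=1$ it is SGD.

\subsection{Bound on a single step}

For $\lambda>0$, let
\begin{equation*}
 f_\lambda(w)=\min_y\Big\{f(y)+\frac1{2\lambda}\norm{y-w}^2\Big\}
\end{equation*}
be the Moreau envelope of a convex function $f$. The implicit Euler method satisfies the next inequality with $\lambda=\alpha$ and without the last term.

\begin{lemma}\label{lemma:onestep}
Let $f=f(\xi_k,\cdot)$ be convex with $L$-Lipschitz gradient, let $(1+\epsilon)^2\alpha L\le\beta_s$, and put $\lambda=4\alpha/\epsilon$. Then for every $u\in\cH$,
\begin{equation*}
 \norm{w_{k+1}-u}^2\le\norm{w_k-u}^2-2\alpha\big(f_\lambda(w_k)-f(u)\big)+\alpha\lambda\norm{\nabla f(u)}^2 .
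\end{equation*}
\end{lemma}

\begin{proof}
We may assume $w_k=0$. Write $w'=w-h\nabla f(w)$ and $\phi(w)=f(w)-\frac h2\norm{\nabla f(w)}^2$. Since $h\le\rho\le1/L$, we have $f(w')\le\phi(w)$. We also have the standard inequality~\cite[Theorem 2.1.5]{Nesterov}
\begin{equation*}
 f(u)\ge f(w)+\inner{\nabla f(w)}{u-w}+\tfrac h2\norm{\nabla f(u)-\nabla f(w)}^2,
\end{equation*}
which can be rewritten as $\phi(u)\ge\phi(w)+\inner{\nabla f(w)}{u'-w'}$. Note that $y_j=x_j'$, and define
\begin{equation*}
 l_j(w)=\phi(x_j)+\inner{g_j}{w-y_j}+\tfrac\gamma2\norm w^2,\qquad V_j=l_j(y_j),\qquad r_j=g_j+\gamma y_j .
\end{equation*}
Then, for all $u$ and $w$,
\begin{equation}\label{eq:models}
 l_j(u')\le\phi(u)+\tfrac\gamma2\norm{u'}^2,\qquad l_j(w)\ge V_j+\inner{r_j}{w-y_j}.
\end{equation}
In particular, $V_{j-1}\ge l_j(y_{j-1})\ge V_j+\inner{r_j}{y_{j-1}-y_j}$ for $j\ge2$.

The quadratic function $m_j(w)=\frac1{2\rho}\norm w^2+\sum_{i\le j}\theta_il_i(w)$ has the minimizer $z_j$. We show by induction that $m_j(z_j)\ge\beta_jV_j$. For $j=0$ both sides are read as zero. If the claim holds for $j-1$, then for all $w$,
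\begin{align*}
 m_j(w)&\ge\beta_{j-1}V_{j-1}+\tfrac1{2\rho}\norm{w-z_{j-1}}^2+\theta_jl_j(w)\\
 &\ge\beta_jV_j+\inner{r_j}{\beta_{j-1}y_{j-1}+\theta_jw-\beta_jy_j}+\tfrac1{2\rho}\norm{w-z_{j-1}}^2\\
 &\ge\beta_jV_j+\inner{r_j}{\beta_{j-1}y_{j-1}+\theta_jz_{j-1}-\beta_jy_j}-\tfrac12\rho\theta_j^2\norm{r_j}^2 .
\end{align*}
By~\eqref{eq:method}, $\beta_{j-1}y_{j-1}+\theta_jz_{j-1}=\beta_j(1+\rho\gamma)(y_j+hg_j)=\beta_j(y_j+\rho r_j)$. The last two terms therefore add up to $\rho(\beta_j-\theta_j^2/2)\norm{r_j}^2=0$, and the induction is complete.

The Hessian of $m_s$ is $\frac{1+\epsilon}\rho I$. Evaluating $m_s$ at $u'$ and using~\eqref{eq:models} gives
\begin{equation*}
 \beta_sV_s+\frac{1+\epsilon}{2\rho}\norm{u'-z_s}^2\le m_s(u')\le\beta_sf(u)+\frac{1+\epsilon}{2\rho}\norm{u'}^2 .
\end{equation*}
We insert $z_s=(1+\epsilon)w_{k+1}$ and $\rho\beta_s=(1+\epsilon)^2\alpha$ and rearrange:
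\begin{equation*}
 \norm{w_{k+1}-u}^2-\norm u^2\le-2\alpha\big(V_s-f(u)\big)-\epsilon\norm{w_{k+1}}^2-2h\inner{w_{k+1}}{\nabla f(u)} .
\end{equation*}
The last two terms together are at most $h^2\norm{\nabla f(u)}^2/\epsilon$, and $h\le\rho\le2\alpha$ because $\beta_s\ge2$. Finally, $\gamma\ge1/\lambda$ implies $V_s\ge f(y_s)+\frac\gamma2\norm{y_s}^2\ge f_\lambda(0)$.
\end{proof}

\subsection{Convergence proof}

\begin{theorem}\label{thm:convergence}
Let Assumptions~\ref{ass:smooth}--\ref{ass:moment} hold. Suppose that step $k$ of the method~\eqref{eq:method}--\eqref{eq:update} has size $\alpha_k$ and $s_k$ stages, where $(1+\epsilon)^2\alpha_kL\le\beta_{s_k}$. Then
\begin{equation}\label{eq:recursion}
 \cE_{k+1}\le\Big(1-\frac{c\alpha_k}{1+4cM_G\alpha_k/\epsilon}\Big)\cE_k+\frac{8M}{\epsilon}\alpha_k^2 .
\end{equation}
In particular, if $\alpha_k=\frac{4}{c(k+k_0)}$ with $k_0\ge16M_G/\epsilon$, then
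\begin{equation}\label{eq:rate}
 \cE_{k+1}\le\Big(\frac{k_0}{k+k_0}\Big)^2\cE_1+\frac{128M}{\epsilon c^2(k+k_0)} .
\end{equation}
\end{theorem}

\begin{remark}
The stiffness $L$ enters only through the number of stages, and the stability condition does not involve $M_G$. In the corresponding result of~\cite{SW}, the offset $k_0$ has to be at least of order $\kappa M_G$, whatever the number of stages.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Fix $w\in\cH$ and $\lambda>0$, and let $p$ solve $p+\lambda M_G\nabla F(p)=w$. Bounding $f(\xi,\cdot)$ from below by its tangent at $p$ gives
\begin{equation*}
 f_\lambda(\xi,w)\ge f(\xi,p)+\inner{\nabla f(\xi,p)}{w-p}-\tfrac\lambda2\norm{\nabla f(\xi,p)}^2 .
\end{equation*}
The point $p$ does not depend on $\xi$. By Assumption~\ref{ass:moment}, therefore,
\begin{equation*}
 \E[f_\lambda(\xi,w)]\ge F(p)+\frac{\norm{w-p}^2}{2\lambda M_G}-\frac{\lambda M}2 .
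\end{equation*}
We use $F(p)\ge F(w_*)+\frac c2\norm{p-w_*}^2$ and minimize the resulting quadratic over $p$. This yields
\begin{equation}\label{eq:envelope}
 \E[f_\lambda(\xi,w)]\ge F(w_*)+\frac{c\norm{w-w_*}^2}{2(1+c\lambda M_G)}-\frac{\lambda M}2 .
\end{equation}
Now take the expectation over $\xi_k$ in Lemma~\ref{lemma:onestep} with $u=w_*$. Since $\E\norm{\nabla f(\xi,w_*)}^2\le M$, inequality~\eqref{eq:envelope} gives~\eqref{eq:recursion}.

For the stated step sizes and $t=k+k_0$, the factor in~\eqref{eq:recursion} is at most $1-2/t$. Hence
\begin{equation*}
 t(t-1)\cE_{k+1}\le(t-1)(t-2)\cE_k+\frac{128M}{\epsilon c^2},
\end{equation*}
and summation gives~\eqref{eq:rate}.
\end{proof}

Since $\epsilon$ may be arbitrarily small, Theorems~\ref{thm:divergence} and~\ref{thm:convergence} combine to our main result.

\begin{corollary}\label{cor:limit}
Let $s\ge1$. If $0<\alpha L<\beta_s$, there is an explicit $s$-stage Runge--Kutta method with constant step size $\alpha$ for which $\cE_k$ is bounded on every problem satisfying Assumptions~\ref{ass:smooth}--\ref{ass:moment}, and tends to zero geometrically whenever $M=0$. If $\alpha L>\beta_s$, no method satisfying Assumption~\ref{ass:RK} has either property.
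\end{corollary}

\subsection{Comparison with SRKCD}

The stability polynomial says little about the behaviour on nonlinear batches. Let $f(\pm,w)=\frac L2\max\{0,\pm w\}^2$ on $\R$, with equal probabilities. Then $F(w)=Lw^2/4$ is even quadratic. Fix $z=\alpha L>\frac12(1+\pi/2)^2\approx3.305$. One step of undamped SRKCD for $f(+,\cdot)$ maps $x_0=1$ to $x_s$, where
\begin{equation*}
 x_1=1-z/s^2,\qquad x_{j+1}=2x_j-x_{j-1}-2zs^{-2}\max\{0,x_j\}.
\end{equation*}
With $\cos\omega=1-z/s^2$, we have $x_j=\cos j\omega$ up to the first negative value. After that the increments are constant. As $s\to\infty$, we have $s\omega\to\sqrt{2z}$, the sign changes at $j\omega\to\pi/2$, and the increment is $-\omega(1+o(1))$. Thus $x_s\to\pi/2-\sqrt{2z}<-1$. By symmetry and homogeneity, each step either leaves $w_k$ fixed or multiplies it by $x_s$, with probability $1/2$ each. So for all large $s$ the iterates diverge almost surely.

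In the neural network experiment of~\cite{SW}, the observed limits for $s=3,4,5$ were about $5.4$, $8.0$ and $11.1$ times that of SGD. Linear theory predicts $9$, $16$ and $25$, while $\beta_s/\beta_1$ is about $4.8$, $7.6$ and $10.9$. That experiment is nonconvex and uses a different method, so the agreement may be accidental.

\section{Efficiency}\label{sec:efficiency}

We now ask whether some other type of algorithm can make better use of the gradients. We bound the noise only at the minimizer. If the batches are merely convex, any algorithm then needs on the order of $\kappa$ batches in the worst case~\cite{WS21}. We therefore consider strongly convex batches, such as convex losses with weight decay.

\begin{assumption}\label{ass:batches}
Assumption~\ref{ass:smooth} holds with $\cH=\R^d$, and every $f(\xi,\cdot)$ is strongly convex with constant $c\in(0,L)$. Further, $\E\norm{\nabla f(\xi,w_*)}^2\le\sigma^2$ and $\norm{w_1-w_*}\le D$, where $D>0$.
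\end{assumption}

An \emph{algorithm} makes queries $(k,w)$, receives $f(\xi_k,w)$ and $\nabla f(\xi_k,w)$, and finally returns a point $\hat w$. Its choices are arbitrary measurable functions of the earlier answers and of its own random numbers. In particular, it may return to old batches. For a given budget of queries, the minimax error is
\begin{equation*}
 \cR=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \E\norm{\hat w-w_*}^2,
\end{equation*}
where the problems are those satisfying Assumption~\ref{ass:batches}. We write $\cR_{K,s}$ if only $\xi_1,\dots,\xi_K$ may be used, at most $s$ times each. We write $\cR_N$ if the only restriction is a total of $N$ queries.

For $q\in(0,1)$, define $\tau_j=\tau_j(q)$ by
\begin{equation}\label{eq:tau}
 \tau_0=1,\qquad\tau_j=\frac{\tau_{j-1}+\sqrt{q(\tau_{j-1}^2-1+q)}}{1-q}.
\end{equation}
This is the larger root of $(\tau_j-\tau_{j-1})^2=q(\tau_j^2-1)$. In particular, $\tau_j\le(1-\sqrt q)^{-j}$.

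\subsection{Preliminary results}

The first lemma gives a robust version of the deterministic hard function in~\cite{DT}.

\begin{lemma}\label{lemma:strongchain}
Let $m\ge0$, $\ell>0$ and $c/(c+\ell)<q<1$. There are a function $\psi$ as in Lemma~\ref{lemma:chain} and a unit vector $v\in\R^{m+1}$ with positive entries such that $\nabla\psi(v)=-cv$ and $v_{m+1}=1/\tau_m(q)$.
\end{lemma}

\begin{proof}
Let $\eta_j=1-\tau_{j-1}/\tau_j$ for $1\le j\le m$. By~\eqref{eq:tau}, $q<\eta_j<1$. Set $\eta_{m+1}=1$ and
\begin{equation*}
 X_{j+1}=(1-\eta_j)(1-q/\eta_j)X_j,\qquad v_j=\sqrt{\eta_jX_j},
\end{equation*}
where $X_1>0$ is chosen such that $\norm v=1$. For $j\le m$ we have $q(\tau_j^2-1)=\eta_j^2\tau_j^2$, and hence
\begin{equation*}
 (\tau_j^2-1)(1-\eta_j)(1-q/\eta_j)=(1-\eta_j)\big((1-\eta_j)\tau_j^2-1\big)=\tau_{j-1}^2-1+\eta_j .
\end{equation*}
By induction, $\sum_{i\le j}v_i^2=(\tau_j^2-1)X_{j+1}$. For $j=m$ this gives $v_{m+1}=1/\tau_m$.

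In~\eqref{eq:chain} take $\mu_j=cv_j/\eta_j$, $\nu_j=(1-\eta_j)\mu_j$ and $d_j=q(1/c+1/\ell)\mu_j\nu_j$. The assumption on $q$ ensures $d_j>\mu_j\nu_j/\ell$. We have $g(\one)=cv$. At $w=v$, the difference between the two sides of the condition in Lemma~\ref{lemma:chain}~(iii) is
\begin{equation*}
 c(1+c/\ell)\big((1-\eta_j)(1-q/\eta_j)X_j-X_{j+1}\big)=0 .\qedhere
\end{equation*}
\end{proof}

The second lemma turns hidden coordinates into a bound for all algorithms. It follows the random rotation technique of~\cite{CDHS,WS16} and is proved in the appendix. Let the $\xi_k$ be uniform on $\{1,\dots,n\}$. The \emph{count vector} $t\in\N_0^n$ of a run records the number $t_i$ of queries to batches with $\xi_k=i$. We write $t^{+i}$ for $t$ with its $i$th entry increased by one.

\begin{lemma}\label{lemma:hiding}
Let $I$ be a finite set and $0<\ell<L-c$. Let $\psi_1,\dots,\psi_n$ be convex functions on $\R^I$ with bounded, $\ell$-Lipschitz gradients. Assume the following.
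\begin{enumerate}[label=(\roman*)]
\item There is $V\in\R^I$ with $\norm V\le D$ such that the vectors $\zeta_i=cV+\nabla\psi_i(V)$ sum to zero and satisfy $\norm{\zeta_i}\le\sigma$.
\item There are $\delta>0$ and sets $Z(t)\subset I$, with $Z(0)=I$ and $Z(t^{+i})\subset Z(t)$, such that whenever $|w_a|\le\delta$ for all $a\in Z(t)$, the value $\psi_i(w)$ does not change if the entries of $w$ in $Z(t^{+i})$ are set to zero.
\end{enumerate}
Then, for either type of budget,
\begin{equation*}
 \cR\ge\E\Big[\min_t\sum_{a\in Z(t)}V_a^2\Big],
\end{equation*}
where the minimum is over the count vectors that the budget allows for the drawn batches.
\end{lemma}

\subsection{Batches with a common minimizer}

\begin{theorem}\label{thm:exact}
Let $\sigma=0$. Then for all $K,s\ge1$ and $\kappa>1$,
\begin{equation*}
 \cR_{K,s}=D^2\,\tau_s(1/\kappa)^{-2K},
\end{equation*}
and this value is attained by $K$ steps of an explicit $s$-stage Runge--Kutta method.
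\end{theorem}

\begin{remark}
For $K=1$ and deterministic algorithms, this is the result of~\cite{DT,TD}. Substituting $\tau_j=1+qB_j$ in~\eqref{eq:tau} gives $(B_j-B_{j-1})^2=2B_j+qB_j^2$. For fixed $s$ we thus have $\tau_s(1/\kappa)=1+\beta_s/\kappa+O(\kappa^{-2})$. So to first order, the best reduction of the distance per batch is $1-c\alpha$ with $\alpha=\beta_s/L$. In this sense the limit of Corollary~\ref{cor:limit} applies to every algorithm.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound we use the Information-Theoretic Exact Method. Let $q=1/\kappa$, $A_0=0$ and
\begin{equation*}
 (1-q)^2A_{j+1}=(1+q)A_j+2+2\sqrt{(1+A_j)(1+qA_j)} .
\end{equation*}
By~\cite[Theorem 3]{TD}, $s$ iterations of this method reduce the squared distance to the minimizer of any $c$-strongly convex function with $L$-Lipschitz gradient by at least the factor $1+qA_s$. They use $s$ gradients, and each iterate is the starting point minus a fixed linear combination of earlier gradients. They therefore form one explicit Runge--Kutta step. The identity
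\begin{equation*}
 (1-q)^2(1+qA_{j+1})=\big(\sqrt{1+qA_j}+q\sqrt{1+A_j}\big)^2
\end{equation*}
shows that $1+qA_j=\tau_j^2$. Since $\sigma=0$, almost every batch has the minimizer $w_*$, and $K$ such steps give the upper bound.

For the lower bound, let $0<\ell<L-c$ and $c/(c+\ell)<q<1$. Take $\psi$ and $v$ from Lemma~\ref{lemma:strongchain} with $m=s$. For a large $n$, let
\begin{equation*}
 I=\{1,\dots,s+1\}^n,\qquad V_a=D\prod_{i=1}^nv_{a_i},\qquad Z(t)=\{a\in I:a_i>t_i\text{ for all }i\}.
\end{equation*}
Then $\norm V=D$. A \emph{line in direction $i$} is a subset $\Lambda\subset I$ obtained by fixing all $a_l$ with $l\ne i$. These lines partition $I$. On such a line, $V|_\Lambda=D_\Lambda v$ with $D_\Lambda=D\prod_{l\ne i}v_{a_l}>0$. Define
\begin{equation*}
 \psi_i(w)=\sum_{\Lambda\text{ in direction }i}D_\Lambda^2\,\psi\big(w|_\Lambda/D_\Lambda\big).
\end{equation*}
This function is convex with a bounded, $\ell$-Lipschitz gradient. Moreover $\nabla\psi_i(V)=-cV$, so condition (i) of Lemma~\ref{lemma:hiding} holds with $\zeta_i=0$.

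If a line $\Lambda$ in direction $i$ meets $Z(t^{+i})$, then its intersections with $Z(t)$ and $Z(t^{+i})$ are given by $a_i>t_i$ and $a_i>t_i+1$, respectively. Condition (ii) therefore follows by applying Lemma~\ref{lemma:chain}~(ii) on each such line, with $\delta$ multiplied by the smallest $D_\Lambda$.

With probability at least $1-K^2/n$, the values $\xi_1,\dots,\xi_K$ are distinct. Every allowed count vector then has at most $K$ nonzero entries, each at most $s$, and
\begin{equation*}
 \sum_{a\in Z(t)}V_a^2=D^2\prod_{i=1}^n\sum_{j>t_i}v_j^2\ge D^2v_{s+1}^{2K}=D^2\tau_s(q)^{-2K}.
\end{equation*}
We apply Lemma~\ref{lemma:hiding} and let $n\to\infty$, $\ell\to L-c$ and $q\to1/\kappa$.
\end{proof}

\subsection{A hybrid method}

With noise, the step size has to decrease, and fewer stages are needed as it does. Given $N$, we define the \emph{hybrid method} as~\eqref{eq:method}--\eqref{eq:update} with $\epsilon=1$ and with $\lceil\sqrt{8\alpha L}\,\rceil$ stages for a step of size $\alpha$. It first takes $K_1$ steps of size $\frac1{4c}$, and then steps of size $\frac4{c(k+16)}$ for $k=1,\dots,K_2$, where
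\begin{equation*}
 K_1=\Big\lfloor\frac N{6\sqrt\kappa}\Big\rfloor,\qquad K_2=\Big\lfloor\min\Big\{\frac N4,\frac{N^2}{48^2\kappa}\Big\}\Big\rfloor .
\end{equation*}
It makes a single pass over the batches and uses neither $\sigma$ nor $D$. Once $k\ge32\kappa$, it is SGD.

\begin{theorem}\label{thm:hybrid}
There is an absolute constant $C$ with the following property. Let $\kappa\ge2$, $N\ge1$ and
\begin{equation*}
 S_N=\frac{\sigma^2}{c^2}\Big(\frac1N+\frac\kappa{N^2}\Big).
\end{equation*}
Under Assumption~\ref{ass:batches}, the hybrid method uses at most $N$ gradients, and its last iterate satisfies
\begin{equation*}
 \E\norm{\hat w-w_*}^2\le C\big(D^2e^{-N/(48\sqrt\kappa)}+S_N\big).
\end{equation*}
Conversely,
\begin{equation*}
 \cR_N\ge C^{-1}\big(D^2e^{-8N/\sqrt\kappa}+\min\{D^2,S_N\}\big).
\end{equation*}
\end{theorem}

\begin{remark}
Let the target mean square error $\Delta$ be less than a small absolute multiple of $D^2$. By the theorem, the optimal number of gradients is of order
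\begin{equation*}
 \sqrt\kappa\,\log\frac{D^2}\Delta+\sqrt{\frac{\kappa\sigma^2}{c^2\Delta}}+\frac{\sigma^2}{c^2\Delta},
\end{equation*}
and the hybrid method attains it. By Theorem~\ref{thm:exact} with $s=1$, an algorithm that uses each batch once needs at least $\frac{\kappa-1}4\log(D^2/\Delta)$ gradients. So the stages pay off when $\sigma^2/(c^2\Delta)$ is small compared with $\kappa$, by a factor of order up to $\sqrt\kappa$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
We first verify~\eqref{eq:envelope} with $M_G=1$ and $M=\sigma^2$. Let $p$ minimize $Q(y)=\frac c2\norm{y-w_*}^2+\frac1{2\lambda}\norm{y-w}^2$, and let $\zeta=\nabla f(\xi,w_*)$. Strong convexity of the batch and the bound $Q(y)\ge Q(p)+\frac1{2\lambda}\norm{y-p}^2$ give
\begin{equation*}
 f_\lambda(\xi,w)\ge f(\xi,w_*)+Q(p)+\inner{\zeta}{p-w_*}-\tfrac\lambda2\norm\zeta^2 .
\end{equation*}
Since $\E[\zeta]=0$ and $Q(p)=c\norm{w-w_*}^2/(2+2c\lambda)$, this yields~\eqref{eq:envelope}. The stability condition holds by Lemma~\ref{lemma:growth}. Hence~\eqref{eq:recursion} and~\eqref{eq:rate} are valid with these constants.

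By~\eqref{eq:recursion}, the error after the first phase is at most $(7/8)^{K_1}D^2+4\sigma^2/c^2$. By~\eqref{eq:rate} with $k_0=16$, the final error is at most
\begin{equation*}
 (7/8)^{K_1}D^2+\frac{192\sigma^2}{c^2(K_2+16)},
\end{equation*}
which implies the stated bound. The first phase uses at most $3\sqrt\kappa K_1\le N/2$ gradients. The second uses at most $\sum_{k\le K_2}(1+\sqrt{32\kappa/k})\le K_2+12\sqrt{\kappa K_2}\le N/2$.

For the lower bound we use separate blocks, as in the finite-sum bounds of~\cite{LZ,WS16}. Let $n\ge1$, $m=\lfloor2N/n\rfloor$, $0<\ell<L-c$ and $nc/(nc+\ell)<q<1$. Take $\psi$ and $v$ from Lemma~\ref{lemma:strongchain} with $\ell/n$ in place of $\ell$. Let
\begin{equation*}
 R^2=\min\Big\{D^2,\frac{\sigma^2}{(n-1)c^2}\Big\},
\end{equation*}
where $R=D$ if $n=1$. We may assume $R>0$. On $(\R^{m+1})^n$, with blocks $w^{(i)}$, define
\begin{equation*}
 \psi_i(w)=R^2\psi\big(\sqrt n\,w^{(i)}/R\big),\quad V=\frac R{\sqrt n}(v,\dots,v),\quad Z(t)=\{(i,j):j>t_i\}.
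\end{equation*}
The gradient $\nabla\psi_i(V)$ equals $-ncV^{(i)}$ in block $i$ and zero elsewhere. So the $\zeta_i$ sum to zero, $\norm{\zeta_i}^2=(n-1)c^2R^2\le\sigma^2$, and Lemma~\ref{lemma:hiding} applies. Fewer than $n/2$ entries of a count vector can exceed $m$. Letting $q$ tend to $q_n=n/(n+\kappa-1)$, we get
\begin{equation*}
 \cR_N\ge\tfrac12R^2\tau_m(q_n)^{-2}\ge\tfrac12R^2(1-\sqrt{q_n})^{2m}.
\end{equation*}

We use this for three values of $n$, noting that $1-\sqrt q\ge e^{-2\sqrt q}$ for $q\le3/5$. The choice $n=1$ gives $\frac12D^2e^{-8N/\sqrt\kappa}$. The choice $n=2N+1$ gives $\frac12\min\{D^2,\sigma^2/(2Nc^2)\}$. If $N\ge\kappa/2$, these two bounds suffice. Otherwise take $n=\lceil N^2/\kappa\rceil\le\kappa/4+1$. Then $q_n\le\min\{3/5,n/\kappa\}$ and $4m\sqrt{q_n}\le8N/\sqrt{n\kappa}\le8$. This gives $\frac12e^{-8}\min\{D^2,\kappa\sigma^2/(c^2N^2)\}$ and completes the proof.
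\end{proof}

\section{Conclusions}\label{sec:conclusions}

For convex batches, the stability limit of explicit $s$-stage stochastic Runge--Kutta methods is $\beta_s/L$. Every shorter step can be used with a convergence guarantee, and every longer step leads to divergence in mean square on some problem. For strongly convex batches, Runge--Kutta methods are optimal among all first-order algorithms. This holds exactly when the batches share a minimizer. With noise it holds up to constants, for a method with a decreasing number of stages.

Some questions remain. Theorem~\ref{thm:divergence} is about moments and uses an infinite-dimensional space. We have not proved almost sure divergence, nor divergence in a fixed finite dimension. The lower bounds of Section~\ref{sec:efficiency} likewise need a large dimension. Finally, our analysis relies on the convexity of the batches, so it does not determine the stability limit for neural networks.

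\appendix
\section{Auxiliary results}\label{sec:auxiliary}

\subsection{Growth of the stability limit}

\begin{lemma}\label{lemma:growth}
For $s\ge1$ we have $\beta_s-\beta_{s-1}=\theta_s$ and $s+1\le\theta_s\le s+1+\frac12\log s$. In particular, $\beta_s\ge(s+1)^2/2$ and $\beta_s/(2s^2)\to1/4$.
\end{lemma}

\begin{proof}
The first identity is a rearrangement of $(\theta_s-1)^2=1+\theta_{s-1}^2$. We have $\theta_1=2$ and, for $j\ge2$, $\theta_{j-1}+1\le\theta_j\le\theta_{j-1}+1+1/(2\theta_{j-1})$. This gives $\theta_{j-1}\ge j$, and the upper bound follows by summation.
\end{proof}

\subsection{Random rotations}

\begin{proof}[Proof of Lemma~\ref{lemma:hiding}]
Let $w_1=0$, and let $G>0$ bound all $\norm{\nabla\psi_i}$. We first make distant queries useless. For constants $B,B'>0$, let $\chi(w)=2G\sqrt{B^2+\norm w^2}-B'$. For a matrix $U\in\R^{d\times I}$ of norm at most one, define
\begin{equation*}
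 f^U(i,w)=\frac c2\norm w^2+\max_{0\le\vartheta\le1}\Big\{(1-\vartheta)\psi_i(U^Tw)+\vartheta\chi(w)-\frac B2\vartheta^2\Big\}.
\end{equation*}
The maximum is convex in $w$. The maximizing $\vartheta$ is $(\chi(w)-\psi_i(U^Tw))/B$ clipped to $[0,1]$, which is $3G/B$-Lipschitz in $w$. Thus the gradient of the maximum is Lipschitz with constant at most $\max\{\ell,2G/B\}+9G^2/B$. We fix $B$ so large that this is at most $L-c$.

Since $|\psi_i(U^Tw)-\psi_i(0)|\le G\norm w$, we can fix $B'$ such that $\vartheta=0$ whenever $\norm w\le D$. We can then fix $R\ge D$ such that $\vartheta=1$ whenever $\norm w>R$. These constants do not depend on $d$ or $U$. Outside the ball of radius $R$, the function $f^U$ does not depend on $U$. If $U$ has orthonormal columns $u_a$, then $\nabla f^U(i,UV)=U\zeta_i$, so Assumption~\ref{ass:batches} holds with $w_*=UV$.

Let $U$ be uniformly distributed among the matrices with orthonormal columns, where $d>|I|$. Consider an algorithm with at most $N$ queries. We may assume $\norm{\hat w}\le D$, since projection onto this ball does not increase the error. Condition on the batches and on the random numbers of the algorithm. Let $U_t$ be $U$ with the columns in $Z(t)$ replaced by zero. We define a modified run, in which a query to a batch with $\xi_k=i$, made when the count vector is $t$, is answered with $U_{t^{+i}}$ in place of $U$.

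The modified run uncovers the columns of $U$ successively. Each of its decisions depends only on the columns uncovered so far, which are those outside the current set $Z(t)$. Given these, each remaining column is uniform on the unit sphere of their orthogonal complement. Let $w$ be the next query point or the output. By Chebyshev's inequality, the event
\begin{equation*}
 \norm w\le R\quad\text{and}\quad|\inner{u_a}{w}|\ge\delta\ \text{ for some }a\in Z(t)
\end{equation*}
has probability at most $|I|R^2/(\delta^2(d-|I|))$.

Suppose that none of these at most $N+1$ events occurs. By condition (ii) and the choice of $R$, the modified function agrees with $f^U(i,\cdot)$ in a neighbourhood of each query. By induction, the true run coincides with the modified one. If $t$ is its final count vector, then
\begin{equation*}
 \norm{\hat w-UV}\ge\Big(\sum_{a\in Z(t)}V_a^2\Big)^{1/2}-\delta\sqrt{|I|}.
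\end{equation*}
The exceptional probability tends to zero as $d\to\infty$, uniformly over all algorithms. Moreover, condition (ii) remains true when $\delta$ is decreased. The worst-case error is at least the average error over $U$, so letting $d\to\infty$ and then $\delta\to0$ proves the lemma.
\end{proof}

\end{document}
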